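\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ti}{\tilde\imath}
\newcommand{\hi}{\hat\imath}

\title{What serology is worth for epidemic control: optimal rates for adaptive testing in a stochastic SIR model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tests that isolate infected individuals are also the measurements on which later testing decisions rest. We determine the order of the extra cost that this imposes in a stochastic SIR epidemic of $N$ individuals. The initial state and the non-increasing transmission rate are unknown, and undetected infections must stay below a threshold with high probability. The benchmark is the deterministic optimum under full information. Our cost bounds concern outbreaks with a binding threshold, Lipschitz transmission and some unrecorded immunity. They assume known recovery rate and test sensitivities, detection by testing only, and that molecular tests are the cheaper way to find active cases. Up to logarithmic factors, the least excess cost with molecular tests alone is $N^{2/3}$. If transmission happens to be constant, serology lowers it to $N^{4/7}$, its own price included. If transmission declines at a rate bounded away from zero, serology does not change the order. If transmission cannot react to the epidemic, randomized molecular testing achieves $N^{5/8}$ in the constant case. Each rate comes with a matching lower bound over all safe policies.
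\end{abstract}

\section{Introduction}

In the absence of a vaccine, an epidemic can be held within the capacity of the health system by testing the population and isolating those who test positive. For the deterministic SIR model with known state and non-increasing transmission, \cite{afg} found the cheapest way to do so: wait until undetected infections reach the permitted level, and hold them there until herd immunity. They also showed that molecular tests, which detect only current infections, do not identify the state when transmission varies in time. Serology tests, which detect past infections, do identify it. They therefore proposed running serology at a baseline rate alongside adaptive molecular testing, and supported the proposal by simulations of a finite population. Three questions remain. Does the failure of observability cost anything? How much serology should be bought? Could a different scheme do better?

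In this paper, we answer these questions for large populations. The policy maker sees only test results, knows the recovery rate and the sensitivities, and must respect the threshold with high probability for every non-increasing transmission rate. We compare the cost with the full-information optimum, which is proportional to the population size $N$. The comparison is made in outbreaks with a binding threshold, Lipschitz transmission and a positive fraction of unrecorded immunity, assuming that molecular tests are the cheaper way to find an active case. Logarithmic factors are omitted in this introduction.

We show that molecular tests alone come within $N^{2/3}$ of the optimum, and that no safe policy without serology comes closer. Thus observability is unnecessary at leading order. It can nevertheless determine the next order. If transmission turns out to be constant, a budget of $M$ serology tests, $1\le M\le N^{4/7}$, reduces the least excess to $N^{2/3}M^{-1/6}$, and larger budgets give no further gain. A constant baseline rate of serology attains these orders. If transmission declines at a rate bounded away from zero, the least excess is $N^{2/3}$ for every budget. All these rates are set by the decision to stop testing. The optimal testing rate vanishes at herd immunity, so the data become scarce just when the policy maker must establish that stopping is safe.

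Our second result is that randomization can partly replace serology. Suppose that transmission is an unknown function of time which does not react to the epidemic. One pulse of molecular tests of random size then allows an estimate of the susceptible fraction to be validated. Under constant transmission the excess falls to $N^{5/8}$, which is again optimal. In this sense randomization is worth $N^{1/4}$ serology tests. As an extension, we show that when cases are also detected through symptoms, the exponents $2/3$ and $4/7$ become $3/5$ and $6/11$.

Apart from \cite{afg}, the closest work is \cite{she}. That paper takes intervals for the parameters and states as given, tests against the worst case, and expresses the extra cost in terms of the resulting trajectory. Our basic policy uses the same worst-case principle. Here, however, the uncertainty is produced by the policy's own tests, and we obtain rates and lower bounds. \cite{muller} study random testing as the sensor in a feedback loop for distancing measures, and find cube-root scalings for a particular rule by a signal-to-noise calculation. \cite{miclo} solve the corresponding full-information problem for lockdowns. We know of no earlier matching upper and lower bounds for the partially observed testing problem.

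Our methods draw on several traditions. A control that also gathers information is the subject of dual control \cite{feldbaum}. Confidence sets formed by the shape-restricted functions that fit the data on all intervals come from \cite{davies} and \cite{dumbgen}. Lower bounds by change of measure to a nearby model follow \cite{lai}, and \cite{saligrama} gives a general version for safe control based on stopped relative entropy. The main additions needed here are an extrapolation inequality for SIR trajectories, the analysis of the random pulse, and a coupling of two hidden epidemics that share their test results.

\section{Results}

\subsection{Adaptive testing with an unknown epidemic state}

We use the Markov chain model of \cite{afg}, at first without symptomatic detection. Let $S$, $I$ and $R$ be the numbers of susceptible, infected-undetected and recovered-undetected individuals. Detected individuals take no further part in transmission. Each person receives molecular tests at rate $\theta(t)$ and serology tests at rate $\theta_B(t)$. The transitions are
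\begin{equation}\label{chain}
\begin{aligned}
&\text{infection: } \beta(t)SI/N, &\qquad& \text{detection of an infected: } u(t)I,\\
&\text{undetected recovery: } \gamma I, && \text{detection of a recovered: } \eta_{BR}\theta_B(t)R,
\end{aligned}
\end{equation}
where $u=\eta\theta+\eta_{BI}\theta_B$. The rate $\gamma>0$ and the sensitivities $\eta,\eta_{BR}\in(0,1]$ and $\eta_{BI}\in[0,1]$ are known. Let $Y$ and $Z$ count the detections of infected and of recovered individuals. A \emph{policy} chooses non-negative, locally integrable rates $\theta,\theta_B$ from the past of $(Y,Z)$ and an independent random seed.

Fix the threshold $m\in(0,1)$, a bound $\bar\beta$ and a small constant $\nu>0$. A \emph{scenario} consists of an initial state
\[
S(0)=\lfloor Ns_0\rfloor,\qquad I(0)=\lfloor Ni_0\rfloor,\qquad R(0)=N-S(0)-I(0),
\]
with $s_0\ge\nu$, $\nu\le i_0\le m/2$ and $s_0+i_0\le1$, and of a non-increasing transmission rate $\beta(t)\in[0,\bar\beta]$. Since transmission reflects behavior, $\beta(t)$ may depend on the history of the epidemic before $t$. If $\beta$ is a deterministic function, the scenario is \emph{exogenous}.

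\begin{definition}
A policy is \emph{$\delta$-safe} if $\PP(I(t)\le Nm\text{ for all }t\ge0)\ge1-\delta$ in every scenario. It has \emph{serology budget} $b\in[0,\infty]$ if $\int_0^\infty\theta_B\,dt\le b$ on every history.
\end{definition}

The benchmark comes from the deterministic model
\begin{equation}\label{ode}
s'=-\lambda i,\qquad i'=(\lambda-\gamma-u)i,\qquad r'=\gamma i-\eta_{BR}\theta_Br,\qquad \lambda:=\beta s,
\end{equation}
started from $(s_0,i_0,1-s_0-i_0)$. Safety is required in all scenarios, and cost is evaluated in the following ones.

\begin{definition}
An exogenous scenario is \emph{regular} if $1-s_0-i_0\ge\nu$, if $\beta$ is Lipschitz with constant at most $1/\nu$, and if the solution of \eqref{ode} without testing first reaches $i=m$ at a time $t_1$ with $\lambda(t_1)\ge\gamma+\nu$.
\end{definition}

By \cite[Theorem 2]{afg}, the control that minimizes $\int u$ subject to $i\le m$ equals $\lambda-\gamma$ on $[t_1,T]$ and zero elsewhere. Here $T$ is the herd immunity time, at which $\lambda=\gamma$. We mark this solution with a star and put
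\[
J=\int_{t_1}^T(\lambda^*-\gamma)\,dt,\qquad a_+=\operatorname*{ess\,sup}_{t\ge0}|\beta'(t)|,\qquad a_-=\operatorname*{ess\,inf}_{t_1\le t\le T}|\beta'(t)|.
\]
A molecular test costs $1$ and a serology test costs $c_B$. We assume throughout that molecular tests are the cheaper way to detect an active infection:
\begin{equation}\label{price}
c':=c_B\eta-\eta_{BI}>0.
\end{equation}
The \emph{excess cost} of a policy is the random variable
\[
\E=N\int_0^\infty(\theta+c_B\theta_B)\,dt-\frac{NJ}{\eta}.
\]

\subsection{The value of serology}

Write
\[
n=\frac N{\log N},\qquad n_\delta=\frac N{\log(1/\delta)},\qquad \rho(b,n)=\bigl(1+n\min\{b,n^{-3/7}\}\bigr)^{-1/2}.
\]
The quantity $\rho$ is the accuracy with which the useful part of the serology budget measures immunity. The constants $c,C,N_0>0$ below depend only on the fixed parameters $\gamma,\bar\beta,m,\nu,\eta,\eta_{BI},\eta_{BR},c_B$. In particular, the budget and the scenario may vary with $N$.

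\begin{theorem}\label{main}
Assume \eqref{price}. Let $N\ge N_0$, $1/N\le\delta\le1/10$ and $b\in[0,\infty]$.
\begin{enumerate}
\item The cautious policy of Section \ref{cautious} is $\delta$-safe and has serology budget $b$. In every regular scenario, with probability at least $1-\delta$,
\[
\E\le CN\Bigl(\frac{a_++\rho(b,n)}{n}\Bigr)^{1/3}.
\]
\item For every $\delta$-safe policy with serology budget $b$, in every regular scenario, with probability at least $1/2$,
\[
\E\ge cN\Bigl(\frac{a_-+\rho(b,n_\delta)}{n_\delta}\Bigr)^{1/3}.
\]
\end{enumerate}
\end{theorem}

Suppose that $a_+$ and $a_-$ are comparable, as they are for $\beta(t)=\beta_0e^{-at}$ with $a\ge0$. Then the bounds match up to a constant when $\delta=1/N$, and up to a factor $C\sqrt{\log N}$ when $\delta$ is fixed. The lower bound holds scenario by scenario. It therefore applies even to a policy designed around a correct guess of the scenario, provided the policy stays safe when the guess is wrong. The cautious policy makes no guess and uses molecular rates of at most $\bar\beta/\eta$.

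The rates have a simple explanation. The last $H$ units of time before herd immunity contain about $NH^2$ tests, which measure prevalence to accuracy $(NH^2)^{-1/2}$. If the deceleration of the epidemic is uncertain by $A$, then prevalence is also uncertain by $AH^2$. Balancing the two gives a safety margin of $(A/N)^{1/3}$. Deceleration has two sources: a fall in $\beta$, which may cease at any moment, and the depletion of susceptibles, which can be relied on. Molecular tests show only their sum. With $M$ serology tests the second is known to accuracy $M^{-1/2}$, so that $A$ is about $|\beta'|+M^{-1/2}$. For constant $\beta$, the total $M+N^{2/3}M^{-1/6}$ is smallest when $M$ is of order $N^{4/7}$.

\subsection{Randomized molecular testing}

The proof of the lower bound in Theorem \ref{main} uses a transmission rate that falls as infections accumulate. If such reactions can be excluded, the policy maker can learn by experiment. A change in testing alters the number of susceptibles and leaves $\beta$ unchanged.

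\begin{theorem}\label{random}
Assume \eqref{price}, fix $\delta\in(0,1/10]$, and require $\delta$-safety only in exogenous scenarios. Let $N\ge N_0$, where $N_0$ and $C$ may now also depend on $\delta$.
\begin{enumerate}
\item The probing policy of Section \ref{probing} is safe in this sense and uses no serology. In every regular scenario with constant $\beta$, it satisfies $\E\le CNn^{-3/8}$ with probability at least $1-\delta$.
\item Part 2 of Theorem \ref{main} holds for every policy that is safe in this sense, with $\rho(b,n_\delta)$ replaced by $\min\{\rho(b,n_\delta),n_\delta^{-1/8}\}$.
\end{enumerate}
\end{theorem}

This is compatible with the unobservability result of \cite[Lemma 1]{afg}. For each fixed testing schedule, a wrong susceptible fraction can be concealed by a suitable transmission path. We show that one path cannot conceal it for two different pulse sizes. Table \ref{rates} collects the consequences of the two theorems.

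\begin{table}[h]
\centering
\begin{tabular}{l|l|c|c}
Tests available & Safety required in & $\beta$ constant & $a_-$ bounded below\\\hline
Molecular & all scenarios & $N^{2/3}$ & $N^{2/3}$\\
Molecular & exogenous scenarios & $N^{5/8}$ & $N^{2/3}$\\
Molecular and serology & either class & $N^{4/7}$ & $N^{2/3}$
\end{tabular}
\caption{Least median excess cost in a regular scenario, for fixed $\delta$ and up to logarithmic factors. The policy maker does not know which column applies.}
\label{rates}
\end{table}

\subsection{Extension to symptomatic detection}

Suppose now that infected individuals are also detected through symptoms, at a known fixed rate $\kappa>0$. Then $Y$ has intensity $(u+\kappa)I$. We replace $\gamma$ by $\gamma+\kappa$ in the equation for $i$ and in the definitions of regularity, $T$ and $J$. The flow of data no longer vanishes at herd immunity, and the exponents improve.

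\begin{theorem}\label{symptoms}
In the model with symptomatic detection, both parts of Theorem \ref{main} hold with the exponent $1/3$ replaced as follows: each expression $((a_\pm+\rho(b,x))/x)^{1/3}$, for $x=n$ or $x=n_\delta$, becomes
\[
\Bigl(a_\pm+\bigl(1+x\min\{b,x^{-5/11}\}\bigr)^{-1/2}\Bigr)^{1/5}x^{-2/5}.
\]
The constants also depend on $\kappa$, and the cautious policy is adjusted as in Section \ref{symproof}.
\end{theorem}

Up to logarithmic factors, the least excess without serology is now $N^{3/5}$. With serology and constant transmission it is $N^{6/11}$.

\section{Discussion}

Identifying the epidemic state and controlling the epidemic are different tasks. Holding prevalence at a threshold requires its level and growth rate, and molecular tests supply both. Serology contributes evidence that an observed slowdown will continue. That evidence changes the order of the excess cost when the slowdown is due to immunity, and does not change it when a fixed share is due to falling transmission. Within our assumptions, the architecture proposed by \cite{afg} is thus of optimal order, with a baseline serology rate of about $N^{-3/7}$ per person when there is no symptomatic detection.

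We close with the limits of these results. First, they are asymptotic. We have not evaluated the constants, and the ratio $N^{2/3}/N^{4/7}$ grows slowly, so the theorems do not give the saving in a particular population. Second, the cautious policy solves a feasibility problem over monotone functions at each step, and we make no claim about its computational cost. Third, we assume perfect specificity and immediate results. Finally, condition \eqref{price} isolates the informational role of serology. It fails for the illustrative parameter values in \cite{afg}, under which serology is also the cheaper way to find active cases. Our upper bounds, and the lower bounds for $b=0$, do not depend on it.

\section{Materials and Methods}

\subsection{Deterministic approximation}

For an interval $W$, let $L(W)=\int_Wu\,dt$ and $B(W)=\int_W\theta_B\,dt$, and let $Y(W)$ and $Z(W)$ be the numbers of detections in $W$. We abbreviate $L([0,t])$ to $L(t)$, and likewise for $B$. Then
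\begin{equation}\label{excess}
\eta\E/N=L(\infty)+c'B(\infty)-J.
\end{equation}
Put $\bar T=20/(\gamma\nu)$ and $\Lambda=(1+1/c')(\bar\beta\bar T+1)$. The \emph{grid} consists of the multiples of $1/n$ in $[0,\bar T]$.

\begin{lemma}\label{fluid}
There is a constant $K_0$ with the following property. For any policy and scenario, let $(s,i,r)$ solve \eqref{ode} with the realized paths of $\beta,u,\theta_B$. There is an event $\mathcal G$ of probability at least $1-N^{-2}$ on which, for all $t\le\bar T$ with $L(t)+B(t)\le\Lambda$,
\begin{equation}\label{lln}
\|(S,I,R)(t)/N-(s,i,r)(t)\|_\infty\le K_0n^{-1/2},
\end{equation}
and, for all intervals $W\subset[0,t]$ with endpoints on the grid,
\begin{equation}\label{fit}
\Bigl|\frac{Y(W)}N-\int_Wui\Bigr|\le\phi(L(W)),\qquad
\Bigl|\frac{Z(W)}N-\eta_{BR}\int_W\theta_Br\Bigr|\le\phi(B(W)),
\end{equation}
where $\phi(x)=K_0(\sqrt{x/n}+1/n)$.
\end{lemma}

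All proofs are in the Supplementary Materials.

\subsection{The cautious policy}\label{cautious}

Call an exogenous scenario \emph{consistent} at a grid time $t$ if its solution of \eqref{ode}, driven by the testing rates actually used, satisfies \eqref{fit} on all grid intervals in $[0,t]$. An \emph{alarm} is raised at $t$ if some consistent scenario has a solution $(\tilde s,\ti,\tilde r)$ with
\[
\ti(t)\ge m-3K_0n^{-1/2}\qquad\text{and}\qquad\tilde\lambda(t)\ge\gamma.
\]
Such a scenario is a \emph{witness}. With $\bar b=\min\{b,n^{-3/7}\}$, the policy is the following.
\begin{enumerate}
\item Run serology at the constant rate $\theta_B=\bar b/\bar T$ on $[0,\bar T]$.
\item After an alarm at $t$, use molecular tests so that $u=\bar\beta$ until the next grid time. Otherwise use none, so that $u=u_B:=\eta_{BI}\theta_B$.
\item Do not test after $\bar T$.
\end{enumerate}
There is no separate surveillance schedule. As the data age, some consistent scenario approaches the threshold and triggers new tests.

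\subsection{The probing policy}\label{probing}

The policy uses constants $\ell_0,K_4,h_1,K_5$, which are chosen in this order in Section \ref{probeproof}. Put $\varepsilon_0=n^{-3/8}$. Durations are rounded up to multiples of $1/n$, which affects no estimate. Follow the cautious policy with $b=0$, with the following exception.
\begin{enumerate}
\item Let $t_p$ be the first grid time with $L(t_p)\ge\ell_0$. Select by a fixed rule a consistent scenario with constant transmission $\hat\beta$ whose solution $(\hat s,\hi,\hat r)$ has $\hat\beta\hat s(t_p)\ge\gamma+\nu/2$. Skip the probe if there is none, or if $t_p+h_1>\bar T$.
\item On $P=[t_p,t_p+h_1]$ define $u_0(t)=\hat\beta\hat s(t_p)e^{-\hat\beta\hi(t_p)(t-t_p)}-\gamma$, the control that would keep $\hi$ constant. Draw $\xi$ uniformly from $\{1,\dots,\lceil2/\delta\rceil\}$. Apply a pulse $u=\bar\beta$ for a time $\xi\varepsilon_0$, and $u=u_0$ on the rest of $P$. If an alarm occurs after the pulse, abandon the probe and resume the cautious policy at once.
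\item The probe \emph{passes} if it is completed and $|Y(W)/N-\int_Wu\hi|\le K_4n^{-1/2}$ for all grid intervals $W\subset P$. In that case discard, for all later times, every scenario with $|\tilde s(t_p)-\hat s(t_p)|>K_5n^{-1/8}$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Acemoglu et al., 2021]{afg} Acemoglu, D., Fallah, A., Giometto, A., Huttenlocher, D., Ozdaglar, A., Parise, F., and Pattathil, S. (2021). Optimal adaptive testing for epidemic control: combining molecular and serology tests. arXiv:2101.00773.
\bibitem[Br\'emaud, 1981]{bremaud} Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.
\bibitem[Davies, 1995]{davies} Davies, P. L. (1995). Data features. \emph{Statistica Neerlandica}, 49:185--245.
\bibitem[D\"umbgen, 2003]{dumbgen} D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9:423--449.
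\bibitem[Feldbaum, 1960]{feldbaum} Feldbaum, A. A. (1960). Dual control theory I. \emph{Avtomatika i Telemekhanika}, 21.
\bibitem[Kurtz, 1970]{kurtz} Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{Journal of Applied Probability}, 7:49--58.
\bibitem[Lai and Robbins, 1985]{lai} Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6:4--22.
\bibitem[Miclo et al., 2022]{miclo} Miclo, L., Spiro, D., and Weibull, J. (2022). Optimal epidemic suppression under an ICU constraint: an analytical solution. \emph{Journal of Mathematical Economics}, 101.
\bibitem[M\"uller et al., 2020]{muller} M\"uller, M., Derlet, P. M., Mudry, C., and Aeppli, G. (2020). Using random testing in a feedback-control loop to manage a safe exit from the COVID-19 lockdown. arXiv:2004.04614.
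\bibitem[Saligrama, 2026]{saligrama} Saligrama, V. (2026). When can safe controllers adapt? Information before commitment. arXiv:2607.16895.
\bibitem[She et al., 2022]{she} She, B., Sundaram, S., and Par\'e, P. E. (2022). Optimal mitigation of SIR epidemics under model uncertainty. arXiv:2209.01508.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Materials}

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. For a solution of \eqref{ode}, define the cumulative growth $f$ and the margin $d$ by
\[
f(t)=\log\frac{i_0}m+\int_0^t(\lambda-\gamma),\qquad d(t)=\log\frac m{i(t)}=L(t)-f(t).
\]
Since $\lambda$ is non-increasing, $f$ is concave. Hence $d$ is convex wherever $u$ is constant. On $[0,\bar T]$ we have $s\ge c$, and $i\ge c$ as long as $L\le\Lambda$. Differences of these quantities are therefore comparable to differences of their logarithms. For a second scenario driven by the same testing rates we write
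\[
g=\log(\ti/i),\qquad\text{so that}\qquad g'=\tilde\lambda-\lambda,\quad |g'|\le\bar\beta.
\]

\subsection{Preliminary lemmas}

\begin{proof}[Proof of Lemma \ref{fluid}]
This is a quantitative form of the argument of \cite{kurtz}. Take one of the four transition counts, started at a grid time. Let $A$ be its compensator and $M$ the count minus $A$. The supermartingales $\exp(zM-(e^z-1-z)A)$ give Bernstein's inequality
\[
\PP\bigl(|M_t|\ge\sqrt{2vx}+x\text{ and }A_t\le v\text{ for some }t\bigr)\le2e^{-x}.
\]
In the stated time range $A\le CN$. Take $x=6\log N$, and a union bound over the counts, the grid times and $v=1,2,4,\dots$ up to $CN$. With probability at least $1-N^{-2}$, all these martingales satisfy $|M|\le C(\sqrt{A\log N}+\log N)$.

On this event the error $e(t)$ in \eqref{lln} obeys $e(t)\le Cn^{-1/2}+C\int_0^te\,(1+u+\theta_B)$, and Gronwall's inequality gives \eqref{lln}. Also $|Y(W)-\int_WuI|/N\le C(\sqrt{L(W)/n}+1/n)$. Replacing $I/N$ by $i$ adds at most $Cn^{-1/2}L(W)\le C\sqrt{L(W)/n}$. The proof for $Z$ is the same.
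\end{proof}

We record some properties of a regular scenario. On $[0,T]$ we have $\beta\ge\lambda^*\ge\gamma$ and $i^*\ge\nu$. Thus $s^*$ falls at rate at least $\gamma\nu$, and $T\le\bar T/20$. Moreover $f^*(t_1)=0$ and $\max f^*=f^*(T)=J$. On $[t_1,T]$ the function $\lambda^*$ falls at a rate between $c_0:=\gamma^2m$ and $C$, so
\begin{equation}\label{slope}
c_0(T-t)\le\lambda^*(t)-\gamma\le C(T-t)\quad\text{on }[t_1,T],\qquad T-t_1\ge c.
\end{equation}
The next lemma is the domination property used in \cite{afg}, with a tolerance added.

\begin{lemma}\label{dom}
In a regular scenario, let $u\ge0$ keep $i\le m+\zeta$ on $[0,T]$, where $\zeta\ge0$. Then $i\le i^*$ on $[0,t_1]$. On $[0,T]$ we have $s\ge s^*-C\zeta$ and $f\ge f^*-C\zeta$.
\end{lemma}

\begin{proof}
Let $y=\log(s/s^*)$, so that $y'=\beta(i^*-i)$. On $[0,t_1]$, add the first two equations of \eqref{ode} and integrate by parts to get
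\[
(s+i)-(s^*+i^*)\le\gamma\int_0^t(i^*-i)=\frac{\gamma y}{\beta}-\gamma\int_0^ty\,(1/\beta)'.
\]
Since $s-s^*\ge s^*y$, it follows that
\[
i^*-i\ge\Bigl(s^*-\frac\gamma\beta\Bigr)y+\gamma\int_0^ty\,(1/\beta)'.
\]
Both $s^*-\gamma/\beta$ and $(1/\beta)'$ are non-negative and bounded. Hence $y'(t)\ge-C\max_{[0,t]}y^-$, and Gronwall's inequality gives $y\ge0$. The last display then gives $i\le i^*$. On $[t_1,T]$ we have $y'\ge-\bar\beta\zeta$. The claims follow, since $f-f^*=\int\beta(s-s^*)$.
\end{proof}

Suppose that $i\le m$ on $[0,\bar T]$. From $L=f+d$, $f^*\le J$ and $y'=\beta(i^*-i)$ we obtain
\begin{equation}\label{cost}
L(t)\le J+d(t)+C\int_0^t(i^*-i)^+,\qquad\text{where}\quad i^*-i\le
\begin{cases}d&\text{on }[0,\bar T],\\ L&\text{on }[0,T].\end{cases}
\end{equation}
The first bound on $i^*-i$ uses $i^*\le m$. The second uses $i=me^{f-L}\ge me^{f^*-L}\ge i^*e^{-L}$.

We now bound how far one epidemic can rise above another after they have agreed at three times. The second transmission rate need not be continuous.

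\begin{lemma}[Extrapolation]\label{extra}
There is a constant $h_0>0$ with the following property. Let a regular scenario and an arbitrary exogenous scenario be driven by the same control $u\le\bar\beta$. Let $h\le h_0$ and $\tau_0<\tau_1<\tau_2\le t\le\bar T$, with $\tau_{j+1}-\tau_j\ge h$ and $t-\tau_0\le6h$. If $|g(\tau_j)|\le\sigma$ for $j=0,1,2$, then
\[
g(t)\le C\Bigl(\sigma+\bigl(a_++|\tilde s(\tau_0)-s(\tau_0)|\bigr)h^2\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume $g(t)\ge0$. Put $w=1-s/\tilde s$ and $v=g'/\tilde s$. Then
\begin{equation}\label{vw}
v=\tilde\beta-\beta+\beta w,\qquad w'=\frac s{\tilde s}\,(\beta i-\tilde\beta\ti).
\end{equation}
Thus $|w'|\le C(|\tilde\beta-\beta|+|g|)\le C(|v|+|w|+|g|)$. Let $V=\int_{\tau_0}^t|g'|$ and $w_0=|w(\tau_0)|$. Since $|g|\le\sigma+V$ on $[\tau_0,t]$, Gronwall's inequality gives $\int_{\tau_0}^t|w'|\le C(V+\sigma h+w_0h)$. As $\tilde\beta$ is non-increasing, \eqref{vw} yields
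\[
v(\tau')-v(\tau)\le Q:=C\bigl(V+(\sigma+w_0+a_+)h\bigr)\qquad(\tau_0\le\tau\le\tau'\le t).
\]
Because $|g(\tau_1)-g(\tau_0)|\le2\sigma$, some point of $[\tau_0,\tau_1]$ has $v\le C\sigma/h$. Hence $v\le C\sigma/h+Q$ on $[\tau_1,t]$. Likewise some point of $[\tau_1,\tau_2]$ has $v\ge-C\sigma/h$, so $v\ge-C\sigma/h-Q$ on $[\tau_0,\tau_1]$. Therefore
\begin{align*}
V&=\Bigl[g(\tau_1)-g(\tau_0)+2\int_{\tau_0}^{\tau_1}(g')^-\Bigr]+\Bigl[g(\tau_1)-g(t)+2\int_{\tau_1}^t(g')^+\Bigr]\\
&\le C(\sigma+Qh)\le C\bigl(\sigma+(a_++w_0)h^2\bigr)+ChV.
\end{align*}
For small $h_0$ the last term can be absorbed. Finally $g(t)\le\sigma+V$.
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{main}}

We work on $\mathcal G$. The realized scenario, with its path of $\beta$ regarded as a fixed function, is then consistent at every grid time.

\subsubsection{Information and safety}

\begin{lemma}\label{info}
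Let a scenario be consistent at time $t$. For every interval $W\subset[0,t]$,
\[
\min_W|g|\le C(nL(W))^{-1/2},\qquad\min_W|\tilde r-r|\le C(nB(W))^{-1/2}.
\]
Moreover, for $\tau\le\tau'\le t$,
\[
|(\tilde s+\ti+\tilde r)-(s+i+r)|(\tau)\le Cn^{-1/2},\qquad|\tilde r-r|(\tau')\le|\tilde r-r|(\tau)+C\int_\tau^{\tau'}|g|.
\]
\end{lemma}

\begin{proof}
Subtract the inequalities \eqref{fit} for the two scenarios. Rounding $W$ to the grid costs $C/n$, so $|\int_Wu(\ti-i)|\le C\phi(L(W))$. Either $\ti-i$ vanishes in $W$ or it has constant sign there. This gives the first bound when $L(W)\ge1/n$, and otherwise that bound is trivial. The second is proved in the same way. The third holds because $s+i+r=1-\int(ui+\eta_{BR}\theta_Br)$. The fourth follows from the equation for $r$.
\end{proof}

At an alarm time $t$, every witness satisfies
\begin{equation}\label{alarm}
d(t)\le g(t)+Cn^{-1/2}.
\end{equation}
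It follows that few tests are used while the margin is large.

\begin{lemma}\label{idle}
Let $c_1=1/(4\bar\beta)$ and $D\ge n^{-1/3}$. If $d\ge D$ on an interval $W$ with $|W|\le c_1D$, then $L(W)\le C/(nD^2)+u_B|W|$.
\end{lemma}

\begin{proof}
Let $t$ be the last alarm in $W$. By \eqref{alarm}, a witness has $g(t)\ge3D/4$, and hence $g\ge D/2$ on $W\cap[0,t]$. Lemma \ref{info} gives $L(W\cap[0,t])\le C/(nD^2)$. The rest of $W$, or all of $W$ if it contains no alarm, contributes at most $\bar\beta/n+u_B|W|$. Since $D\le\max d\le C$, the claim follows.
\end{proof}

\begin{lemma}\label{safe}
In every scenario, $i\le m-2K_0n^{-1/2}$ on $[0,\bar T]$ on the event $\mathcal G$. The cautious policy is $2N^{-2}$-safe.
\end{lemma}

\begin{proof}
During a step with an alarm, $i$ decreases. If there is no alarm at $t$, the realized scenario is not a witness. Then either $\lambda(t)<\gamma$ and $i$ decreases, or $i(t)<m-3K_0n^{-1/2}$ and $i$ rises by at most $\bar\beta/n$ during the step. This proves the first claim. By \eqref{lln}, $I\le N(m-K_0n^{-1/2})$ on $[0,\bar T]$.

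We claim that $\lambda(\bar T)\le\gamma-1/\bar T$. Otherwise $f'\ge-1/\bar T$ on $[0,\bar T]$. Let $D=\log(m/\nu)\ge d(0)$. An interval on which $d\ge D$ is covered by a bounded number of intervals as in Lemma \ref{idle}, so $L$ grows by $o(1)$ on it. Hence $d\le D+2$ and $i\ge\nu/8$ on $[0,\bar T]$. But then $s$ falls by at least $(\gamma/2)(\nu/8)\bar T>1$, which is impossible.

After $\bar T$ we therefore have $\beta S/N\le\gamma_1:=\gamma-1/(2\bar T)$, and $(\gamma/\gamma_1)^{I(t)}$ is a bounded supermartingale. Given such a state at $\bar T$, the probability that $I$ ever exceeds $Nm$ is at most $(\gamma_1/\gamma)^{K_0Nn^{-1/2}}\le N^{-2}$.
\end{proof}

\subsubsection{Tracking the threshold}

From now on the scenario is regular. By Lemmas \ref{dom} and \ref{safe}, $d\ge0$ on $[0,\bar T]$ and $f'\ge\lambda^*-\gamma$ on $[0,T]$. For an alarm at $t$ and $h\le\min\{h_0,t/6\}$, consider the three windows
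\[
W_j=[t-(6-2j)h,\ t-(5-2j)h],\qquad j=0,1,2.
\]
For a witness, put $\sigma=(n\min_jL(W_j))^{-1/2}$ and $e_r=\max_{W_0}|\tilde r-r|\le1$. Note that $\sigma\ge cn^{-1/2}$. Lemma \ref{info} provides $\tau_j\in W_j$ with $|g(\tau_j)|\le C\sigma$, and gives $|\tilde s-s|(\tau_0)\le e_r+C\sigma$. By Lemma \ref{extra} and \eqref{alarm},
\begin{equation}\label{three}
d(t)\le C\bigl(\sigma+(a_++e_r)h^2\bigr).
\end{equation}

\begin{lemma}\label{track}
Let $h_n=n^{-1/6}$. There are constants $K_1,K_2$ such that, with $t_2=T-K_2h_n$:
\begin{enumerate}
\item[(a)] $\int_0^{t_1}L(t)\,dt\le C(n^{-2/3}+\bar b)$, $L(t_1)\le Cn^{-1/3}$, and $d\le K_1n^{-1/3}$ on $[t_1,t_2]$.
\item[(b)] If $W=[\tau,\tau+h]\subset[t_1,t_2]$ and $h(T-\tau)\ge K_2n^{-1/3}$, then $L(W)\ge c_0h(T-\tau)/4\ge n^{-1/3}$.
\item[(c)] The last alarm time $t_3$ satisfies $|t_3-T|\le Ch_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
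\emph{Before $t_1$.} Lemma \ref{dom} gives $d(t)\ge\nu(t_1-t)$. For $y\ge n^{-1/3}/\nu$, Lemma \ref{idle} bounds the growth of $L$ on $[t_1-2y,t_1-y]\cap[0,t_1]$ by $C/(ny^2)$ plus the baseline contribution. Summing over $y,2y,4y,\dots$ gives $L(t_1-y)\le C/(ny^2)+\bar b$. Since $u\le\bar\beta$ and $\bar b\le n^{-3/7}$, the first two claims in (a) follow. Also $d(t_1)\le L(t_1)$, because $f(t_1)\ge f^*(t_1)=0$.

\emph{On $[t_1,t_1+7h_n]$.} Here $f'\ge\nu/2$. Let $D\ge d(t_1)$ be a large constant multiple of $n^{-1/3}$. On an interval of length $c_1D$ where $d\ge D$, Lemma \ref{idle} shows that $L$ grows by less than $\nu c_1D/2$, and so by less than $f$. An excursion of $d$ above $D$ thus lasts less than $c_1D$. Hence $d\le(1+\bar\beta c_1)D<2D$.

\emph{Up to $t_2$.} Take $K_1\ge2Dn^{1/3}$ and $K_2=4(K_1+1)/c_0$. If $W$ is as in (b) and $d(\tau)\le K_1n^{-1/3}$, then \eqref{slope} gives
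\[
L(W)\ge f(\tau+h)-f(\tau)-d(\tau)\ge\tfrac12c_0h(T-\tau)-K_1n^{-1/3}\ge\tfrac14c_0h(T-\tau).
\]
So (b) holds as long as the bound on $d$ does. Suppose that $d$ first reaches $K_1n^{-1/3}$ after $t_1$ at a time $t\le t_2$. Without an alarm, $d'\le u_B-c_0K_2h_n<0$. The last grid time before $t$ is therefore an alarm. Apply \eqref{three} there with $h=h_n$. Each window has $L(W_j)\ge n^{-1/3}$, so $d(t)\le Cn^{-1/3}$ with $C$ independent of $K_1$. For large $K_1$ this is a contradiction. This proves (a) and (b).

\emph{The last alarm.} By (b), $L$ grows by at least $n^{-1/3}$ on each of $[t_2-3h_n,t_2-2h_n]$ and $[t_2-h_n,t_2]$. The baseline cannot account for this, so $t_3\ge t_2-h_n$. Suppose $t_3>t_2$ and take a witness. The two intervals contain points $\tau,\tau'$ at which $|g|\le Cn^{-1/3}$. By (a), $\log(s/s^*)=\int\beta(i^*-i)\le Cn^{-1/3}$ up to $t_2$. So \eqref{slope} gives $\lambda\le\gamma+Ch_n$ on $[\tau,\tau']$. As $\tilde\lambda$ is non-increasing,
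\[
\tilde\lambda(\tau')\le\frac1{\tau'-\tau}\int_\tau^{\tau'}(\lambda+g')\le\gamma+Ch_n.
\]
A witness has $\tilde\beta\ge\gamma$ up to $t_3$, and $\ti\ge c$. Hence $\gamma\le\tilde\lambda(t_3)\le\tilde\lambda(\tau')e^{-c(t_3-\tau')}$, which gives $t_3-\tau'\le Ch_n$.
\end{proof}

\begin{lemma}\label{windows}
There is a constant $K_3$ such that, for an alarm at $t$, any witness, and $K_3h_n\le h\le\min\{h_0,(t-t_1)/6\}$,
\begin{gather*}
\sigma\le C\bigl(nh\max\{h,T-t\}\bigr)^{-1/2},\qquad|g(\tau)|\le\frac{Cn^{-1/3}}{T-\tau}\quad\text{for }\tau\in[t_1,t-5h],\\
e_r\le\min_{[t_1,t-6h]}|\tilde r-r|+Cn^{-1/3}\log n.
\end{gather*}
\end{lemma}

\begin{proof}
For large $K_3$, Lemma \ref{track}(c) gives $t-h\le t_2$, and $h^2\ge K_2n^{-1/3}$. Each window $[\tau,\tau+h]$ has $T-\tau\ge\max\{h,T-t\}$, so Lemma \ref{track}(b) bounds $\sigma$. For the second claim, apply Lemmas \ref{track}(b) and \ref{info} to $[\tau,\tau+K_2n^{-1/3}/(T-\tau)]$, whose length is at most $h_n$, and use $|g'|\le\bar\beta$. Integrating this bound in the last inequality of Lemma \ref{info} gives the third claim.
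\end{proof}

\subsubsection{The excess cost}

Put $\rho=\rho(b,n)$, $A=a_++\rho$ and $\varepsilon=(A/n)^{1/3}$. Since $\rho\ge n^{-2/7}/2$, we have $\bar b\le C\varepsilon$ and $n^{-1/3}\log n\le\rho$. Let $H$ be a constant multiple of $(nA^2)^{-1/6}$, large enough that $H\ge K_3h_n$. Then $H=o(1)$, and both $AH^2$ and $(nH^2)^{-1/2}$ are at most $C\varepsilon$.

Consider an alarm at $t=t_1+y$ with $y\ge12K_3h_n$, and take $h=\min\{H,y/12\}$. By Lemma \ref{info}, some point of $[t_1,t_1+y/2]$ has
\[
|\tilde r-r|\le C\min\{1,(n\bar by)^{-1/2}\}\le C\rho y^{-1/2}.
\]
Lemma \ref{windows} then gives $e_r\le C\rho y^{-1/2}$. If $h=H$, it gives $\sigma\le C\varepsilon$. If $h<H$, then $T-t\ge c$ and it gives $\sigma\le C(ny)^{-1/2}$. In both cases \eqref{three} yields
\begin{equation}\label{margin}
d(t_1+y)\le C\varepsilon y^{-1/2}.
\end{equation}

This extends to all $y\in[48K_3h_n,t_3-t_1]$. Indeed, by Lemma \ref{track}(b), $L$ grows by at least $cy$ on $[t_1+y/4,t_1+y/2]$, so this interval contains an alarm. Between consecutive alarms, $d$ changes by at most $C/n$ in the first step and is convex afterwards. For $y\le48K_3h_n$ we use $d\le K_1n^{-1/3}$.

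Thus $\int_{t_1}^{t_3}d\le C(n^{-1/2}+\varepsilon)$ and $d(t_3)\le C\varepsilon$. By \eqref{cost} and Lemma \ref{track}(a), $L(t_3)\le J+C\varepsilon$. Finally $L(\infty)\le L(t_3)+\bar\beta/n+\bar b$ and $B(\infty)=\bar b$. Equation \eqref{excess} completes the proof. \qed

\subsection{Proof of the upper bound in Theorem \ref{random}}\label{probeproof}

Choose $\ell_0$ so small that, in every regular scenario, $f^*$ reaches $2\ell_0$ while $\lambda^*-\gamma$ is still at least $3\nu/4$. We take $h_1$ small enough that $\bar\beta h_1\le1/2$ and $u_0\ge\nu/4$ on $P$, and reduce it further below. Note that $u_0\le\bar\beta-\gamma$.

\subsubsection{The response to a pulse}

Let two controls $u_1,u_2\le\bar\beta$ agree up to $t_p$. Suppose that $D=L_1-L_2$ is non-decreasing on $P$ and equals $\zeta$ from time $t_p+h_1/4$ on. In any exogenous scenario,
\[
\log\frac{i_2}{i_1}=D-\int_{t_p}^t\beta(s_1-s_2),\qquad\log\frac{s_1}{s_2}=\int_{t_p}^t\beta(i_2-i_1).
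\]
Substituting the second identity in the first gives $\sup_P|\log(i_2/i_1)|\le2\zeta$ for small $h_1$. Hence, on $P$,
\begin{equation}\label{resp}
\log(i_2/i_1)=D+O(\zeta h_1^2),\qquad|s_1-s_2|\le C\zeta h_1.
\end{equation}
For the fitted scenario, in which $\hat\beta\ge\gamma$, the second identity also gives
\begin{equation}\label{resp2}
\hat s_1(t)-\hat s_2(t)\ge c\zeta(t-t_p-h_1/4)^+-C\zeta h_1^3.
\end{equation}
The constants here and in the next proof do not depend on $h_1$ or $K_5$.

\subsubsection{Safety}

Fix an exogenous scenario and the history up to $t_p$. Call a value of $\xi$ \emph{matching} if, under the corresponding completed probe, the deterministic solutions satisfy
\begin{equation}\label{match}
\Bigl|\int_Wu(\hi-i)\Bigr|\le Cn^{-1/2}\qquad\text{for all intervals }W\subset P.
\end{equation}
The constant is chosen, in terms of $K_0$ and $K_4$, so that on $\mathcal G$ a probe can pass only with a matching value. Because $\beta$ is deterministic, the set of matching values is determined before $\xi$ is drawn.

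\begin{lemma}\label{one}
Let $p_0=\hat s(t_p)-s(t_p)$. For small $h_1$ and large $K_5$, if $|p_0|>K_5n^{-1/8}$ then at most one value of $\xi$ is matching.
\end{lemma}

\begin{proof}
Put $\alpha=n^{-1/8}$, and suppose that $\xi_1>\xi_2$ are both matching. Their controls are as above, with $\zeta\ge\gamma\varepsilon_0$. Let $g_j=\log(\hi_j/i_j)$ and $p_j=\hat s_j-s_j$.

Apply \eqref{match} to intervals of length $n^{-1/4}$. Since $u_1\ge\nu/4$ and $|g_1'|\le\bar\beta$, we get $|g_1|\le C\alpha^2$ on $P$. The function $g_1'$ is a difference of two bounded monotone functions. Integration by parts therefore gives $\int_P(g_1')^2\le C\alpha^2$, and so
\begin{equation}\label{small}
\int_P(|g_1|+|g_1'|)\le C\alpha.
\end{equation}
The model equations give
\begin{equation}\label{pj}
p_j'=-\hi_j\bigl[g_j'+\lambda_j(1-e^{-g_j})\bigr],\qquad\hat\beta-\beta=\frac{g_1'-\hat\beta p_1}{s_1}.
\end{equation}
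Hence $p_1=p_0+O(\alpha)$ on $P$, and
\begin{equation}\label{dbeta}
\int_P\Bigl|\hat\beta-\beta+\frac{\hat\beta p_0}{s_1}\Bigr|\le C\alpha.
\end{equation}

Now let $G=g_1-g_2$ and $\Pi=p_1-p_2$, both of which vanish at $t_p$. The same function $\beta$ occurs in both runs, so
\begin{equation}\label{G}
G'=(\hat\beta-\beta)(\hat s_1-\hat s_2)+\beta\Pi.
\end{equation}
Subtracting the two equations for $p_j'$ in \eqref{pj} and using \eqref{resp} gives
\[
|\Pi'|\le C(|G|+|G'|)+C\zeta(|g_1|+|g_1'|).
\]
With $\Gamma=\int_P|G'|$, \eqref{small} gives $\sup_P|\Pi|\le C(\Gamma+\zeta\alpha)$. From \eqref{resp}, \eqref{dbeta} and \eqref{G} we then have $\Gamma\le C\zeta(|p_0|h_1^2+\alpha)+Ch_1\Gamma$. Absorbing the last term and integrating \eqref{G}, we find
\[
G(t)=-\hat\beta p_0\int_{t_p}^t\frac{\hat s_1-\hat s_2}{s_1}+O\bigl(\zeta|p_0|h_1^3+\zeta\alpha\bigr).
\]
By \eqref{resp2}, the integral is at least $c\zeta h_1^2$ on the second half $P'$ of $P$. For small $h_1$, and then large $K_5$, $G$ has constant sign on $P'$ and $|G|\ge c\zeta|p_0|h_1^2$ there.

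On $P'$ both controls equal $u_0$, and
\[
(\hi_1-i_1)-(\hi_2-i_2)=\hi_2(e^{-g_2}-e^{-g_1})+(\hi_1-\hi_2)(1-e^{-g_1}).
\]
The first term has the sign of $G$ and modulus at least $c|G|$. The second is $O(\zeta\alpha^2)$. Integrating against $u_0$ over $P'$ gives a modulus of at least $c\zeta|p_0|h_1^3\ge cK_5h_1^3n^{-1/2}$. For large $K_5$, this contradicts \eqref{match} for one of the two values.
\end{proof}

By Lemma \ref{one}, the probability that $\mathcal G$ holds and the true scenario is discarded is at most $\delta/2$. If it is not discarded, the proof of Lemma \ref{safe} applies. Indeed, every step still has either $u=\bar\beta$ or no alarm, Lemma \ref{idle} holds outside the probe, and the probe adds at most $1/2$ to $L$, so the bound $d\le D+2$ is unchanged. The failure probability is at most $\delta/2+2N^{-2}\le\delta$.

\subsubsection{The excess cost}

Let the scenario be regular with constant $\beta$, and work on $\mathcal G$. The proof of Lemma \ref{track}(a,b) up to a given time uses only the run up to that time, so these bounds hold until $t_p$. Since $L(t_1)=o(1)$ and $u\le\bar\beta$, we have $t_p-t_1\ge c$. Since $L\ge f^*$ on $[0,T]$, the choice of $\ell_0$ gives $\lambda(t_p)\ge\lambda^*(t_p)\ge\gamma+3\nu/4$. So the true scenario is eligible for selection and the probe is run. By \eqref{slope}, $T-t_p\ge3h_1$ if $h_1$ is small.

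\emph{The fit is accurate.} Place four windows of a small constant length $h$ in $[t_1,t_p]$, separated by gaps of length $h$. By Lemmas \ref{track}(b) and \ref{info}, they contain points $\tau_0<\dots<\tau_3$ at which $g=\log(\hi/i)=O(n^{-1/2})$. In this paragraph $O(\cdot)$ may depend on $h$, while $C$ does not. Define $v,w$ as in \eqref{vw} for the fitted scenario, and put $e=\hat\beta-\beta$. Both rates are constant, so
\[
v'=-\beta\,(s/\hat s)\bigl(e\,\hi+\beta(\hi-i)\bigr).
\]
By the mean value theorem, $v=O(n^{-1/2})$ at a point of $(\tau_0,\tau_1)$ and at a point of $(\tau_2,\tau_3)$. Hence $v'=O(n^{-1/2})$ at a point between them. With $\Gamma=\max_{[\tau_0,\tau_3]}|g|$, the formula for $v'$ gives
\[
|e|\le C\Gamma+O(n^{-1/2}),\qquad\Gamma\le Ch^2(|e|+\Gamma)+O(n^{-1/2}),
\]
where the second bound comes from integrating twice. For small $h$ this gives $|e|+\Gamma=O(n^{-1/2})$. Then $w=(v-e)/\beta=O(n^{-1/2})$ at a point where $v$ is of that order. By Gronwall's inequality,
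\begin{equation}\label{accurate}
|\hat s-s|+|\hi-i|=O(n^{-1/2})\quad\text{on }[t_p,\bar T],
\end{equation}
whatever control $u\le\bar\beta$ follows. Fix $K_4$, independently of $h_1$, so that \eqref{fit} and \eqref{accurate} make a completed probe pass. By \eqref{accurate}, the true scenario is never discarded.

\emph{The probe is completed.} While Lemma \ref{track}(b) is in force, \eqref{three} with $h=n^{-1/5}$ gives
\begin{equation}\label{early}
d(t)\le Cn^{-2/5}=o(\varepsilon_0)\qquad\text{at every alarm }t\in[t_1+6n^{-1/5},\,t_p+2h_1].
\end{equation}
The step before $t_p$ increases $L$, so it has an alarm. Hence $d(t_p)=o(\varepsilon_0)$. Apply \eqref{resp} to the fitted scenario, comparing the probe with the control $u_0$, and use \eqref{accurate}. As long as the probe runs, $d\le C\varepsilon_0$, and after the pulse $d\ge c\varepsilon_0$. Since $\varepsilon_0=o(n^{-1/3})$, the margin cannot first reach $K_1n^{-1/3}$ during the probe. So Lemmas \ref{track} and \ref{windows} remain valid. By \eqref{early}, no alarm occurs in $P$ after the pulse. The probe is completed and passes.

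\emph{After the probe.} Consider an alarm at $t\ge t_p+2h_1$, and take $h=n^{-1/8}$. A witness has not been discarded, so $|\tilde s-s|(t_p)\le Cn^{-1/8}$. Lemma \ref{windows} gives $|g(t_p)|\le Cn^{-1/3}$, and then Lemma \ref{info} gives $|\tilde r-r|(t_p)\le Cn^{-1/8}$. By Lemma \ref{windows}, $e_r\le Cn^{-1/8}$ and $\sigma\le Cn^{-3/8}$. Since $a_+=0$, \eqref{three} gives $d(t)\le C\varepsilon_0$.

By Lemma \ref{track}(b), there is an alarm in $[t_1+6n^{-1/5},t_1+7n^{-1/5}]$. Convexity of $d$ on the intervals without testing now gives $d\le C\varepsilon_0$ on $[t_1+7n^{-1/5},t_3]$. The initial interval contributes at most $Cn^{-1/5}n^{-1/3}$ to $\int_{t_1}^{t_3}d$. By \eqref{cost} and Lemma \ref{track}(a), $L(\infty)\le J+C\varepsilon_0$. \qed

\subsection{Proof of the lower bounds}\label{lower}

Let $\rho=\rho(b,n_\delta)$ for Theorem \ref{main}, and $\rho=\min\{\rho(b,n_\delta),n_\delta^{-1/8}\}$ for Theorem \ref{random}. Fix a safe policy and a regular scenario, and put
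\[
\varepsilon=\mu\bigl(\max\{a_-,\rho\}/n_\delta\bigr)^{1/3}.
\]
Suppose, for a contradiction, that $L(\infty)+c'B(\infty)\le J+\varepsilon$ with probability greater than $1/2$. We construct a rival scenario that the policy cannot rule out and in which it violates the threshold.

If $a_-\ge\rho$, put $q=0$ and $A=a_-$. Otherwise choose $q\in[\mu\rho/2,\mu\rho]$ with $Nq$ an integer, and put $A=q$. Define $H$ and $t_0$ by
\[
AH^2=K_6\varepsilon,\qquad t_0=T-H.
\]
We first choose a large constant $K_6\ge1/\nu$, then a small constant $\mu\le\nu/4$, and then $N_0$. Since $\rho\ge n_\delta^{-2/7}/2$,
\begin{equation}\label{scales}
n^{-1/2}=o(\varepsilon),\qquad\varepsilon=o(N^{-1/4}),\qquad\varepsilon\le H^2=o(1).
\end{equation}

\subsubsection{Runs that are both safe and cheap}

Let $\mathcal H$ be the event that the run respects the threshold, has $L(\infty)+c'B(\infty)\le J+\varepsilon$, and lies in $\mathcal G$. Its probability is at least $2/5-N^{-2}$. On $\mathcal H$ we have $i\le m+\varepsilon$ on $[0,T]$. By Lemma \ref{dom}, on this interval,
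\[
s\ge s^*-C\varepsilon,\qquad L\ge f-C\varepsilon,\qquad f\ge f^*-C\varepsilon.
\]
Thus $L(T)$ and $f(T)$ both equal $J+O(\varepsilon)$. Recall that $f(T)-J=\int_0^T\beta(s-s^*)$ with $\beta\ge\gamma$, and that $J-f^*(t_0)\le CH^2$ by \eqref{slope}. It follows that, on $\mathcal H$,
\begin{equation}\label{cheap}
B(T)\le C_1\varepsilon,\qquad\int_0^T|s-s^*|\le C_1\varepsilon,\qquad L([t_0,T])\le C_1H^2,\qquad\frac{I(T)}N\ge m-C_1\varepsilon,
\end{equation}
where $C_1$ does not depend on $K_6$ or $\mu$.

\subsubsection{The rival scenario}

The rival starts from $(s_0+q,i_0)$. Denote its state by $(\tilde S,\tilde I,\tilde R)$, and let $\chi(x)=x^+/(x^++q)$ when $q>0$. On $[0,T]$ its transmission rate is
\[
\tilde\beta(t)=
\begin{cases}
\beta(t)+a_-(t-t_0)^+&\text{(i) if }q=0,\\
\beta(t)\,\chi\bigl(s^*(t\wedge t_0)\bigr)&\text{(ii) if }q>0,\text{ for Theorem \ref{random}},\\
\beta(t)\,\chi\bigl(\tilde S((t\wedge t_0)-)/N-q\bigr)&\text{(iii) if }q>0,\text{ for Theorem \ref{main}},
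\end{cases}
\]
and it is constant afterwards. In each case $\tilde\beta$ is non-increasing with values in $[0,\bar\beta]$. The rival is exogenous in cases (i) and (ii). Before $t_0$, cases (ii) and (iii) follow the unobservable pair of \cite[Lemma 1]{afg}, in which extra susceptibles are offset by falling transmission. We end this compensation shortly before herd immunity.

\subsubsection{A coupling with shared test results}

Run the two epidemics together. Infections occur in both at the smaller of their two infection rates, and in one alone at the excess rate. Undetected recoveries are coupled in the same way. Each jump of $Y$ lowers both $I$ and $\tilde I$ by one, and each jump of $Z$ lowers both $R$ and $\tilde R$. The policy sees the common processes $Y,Z$. Consider two laws for this system:
\[
\text{$(Y,Z)$ has intensities }\begin{cases}(uI,\ \eta_{BR}\theta_BR)&\text{under }\PP,\\(u\tilde I,\ \eta_{BR}\theta_B\tilde R)&\text{under }\tilde\PP.\end{cases}
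\]
Under $\PP$, the first epidemic and the observations follow \eqref{chain} in the given scenario. Under $\tilde\PP$, the second epidemic and the observations follow \eqref{chain} in the rival scenario. We run the coupling until the stopping time $\tau$ below. After it, the epidemic that generates the observations continues alone.

Put $U=(\tilde I-I)/N$ and $V=(\tilde S-S)/N-q$. These start at zero and are unaffected by detections, and $(\tilde R-R)/N=-(q+U+V)$. With $\Phi=(\tilde\beta\tilde S\tilde I-\beta SI)/N^2$,
\begin{equation}\label{UV}
U(t)=\int_0^t(\Phi-\gamma U)+M_1(t),\qquad V(t)=-\int_0^t\Phi+M_2(t),
\end{equation}
where $M_1,M_2$ are martingales. Let $\tau$ be the minimum of $T$ and the first time at which one of the following fails:
\begin{gather*}
L(t)+c'B(t)\le J+\varepsilon,\qquad B(t)\le C_1\varepsilon,\qquad\int_0^t|s-s^*|\le C_1\varepsilon,\qquad L(t)-L(t\wedge t_0)\le C_1H^2,\\
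\|(S,I,R)(t)/N-(s,i,r)(t)\|_\infty\le\varepsilon,\qquad\max\{|M_1(t)|,|M_2(t)|\}\le N^{-3/5}.
\end{gather*}

We have $\Phi=\psi I/N+O(|U|+|V|)$, where $\psi=\tilde\beta(S/N+q)-\beta S/N$. Put $q_1=q$ in case (ii) and $q_1=0$ otherwise. We claim that, up to $\tau$, $\psi=\psi_0+\psi_1$ with
\begin{equation}\label{psi}
cA(t-t_0)^+\le\psi_0\le CA(t-t_0)^+,\qquad\int_0^{t_0\wedge\tau}|\psi_1|\le Cq_1\varepsilon,\qquad\int_0^\tau|\psi_1|\le C\varepsilon.
\end{equation}
In case (i), take $\psi_0=a_-(t-t_0)^+S/N$ and $\psi_1=0$. In case (ii), take
\[
\psi_0=\beta q\,\frac{s^*(t\wedge t_0)-s^*(t)}{s^*(t_0)+q},\qquad\psi_1=(\tilde\beta-\beta)(S/N-s^*),
\]
and note that $|\tilde\beta-\beta|\le Cq$. In case (iii), the two infection rates coincide before $t_0$, by induction over the jumps, so $U=V=\psi=0$ there. After $t_0$,
\[
\psi=\beta q\,\frac{S(t_0)/N-S(t)/N}{S(t_0)/N+q},
\]
and we define $\psi_0$ by replacing the numerator with $s(t_0)-s(t)$. Up to $\tau$, both $s$ and $s^*$ fall at rates between $c$ and $C$. This proves \eqref{psi}.

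By \eqref{UV}, \eqref{psi} and Gronwall's inequality, up to $\tau$,
\begin{equation}\label{gap}
|U|+|V|\le\begin{cases}C(q_1\varepsilon+N^{-3/5})&\text{for }t\le t_0,\\CK_6\varepsilon&\text{for }t\le T.\end{cases}
\end{equation}
Since $i\ge c$, $r\ge\nu e^{-C_1\varepsilon}$ and $q\le\nu/4$, the counts $I,\tilde I,R,\tilde R$ all exceed $cN$ up to $\tau$. In particular, the coupling is well defined.

\subsubsection{The rival violates the threshold}

The processes $U$ and $V$ jump only when one epidemic moves alone, which happens at rate $N(|\Phi|+\gamma|U|)$. Hence $\mathbb E\,M_j(\tau)^2\le CK_6\varepsilon/N\le N^{-5/4}$. By Doob's inequality, the condition on $M_1,M_2$ fails by time $\tau$ with probability at most $2N^{-1/20}$. On $\mathcal H$ none of the other conditions fails, by \eqref{cheap}. On $\{\tau=T\}$, equations \eqref{UV}--\eqref{gap} give
\[
U(T)\ge cK_6\varepsilon-C(\varepsilon+N^{-3/5}+K_6\varepsilon H)>C_1\varepsilon
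\]
if $K_6$, and then $N$, is large. Let $F=\{\tau=T,\ \tilde I(T)>Nm\}$. The last bound in \eqref{cheap}, and safety in the rival scenario, give
\begin{equation}\label{prob}
\PP(F)\ge1/3,\qquad\tilde\PP(F)\le\delta.
\end{equation}

\subsubsection{The rival cannot be ruled out}

Let $\mathrm{KL}$ be the relative entropy of $\PP$ with respect to $\tilde\PP$ on the history up to $\tau$, including the seed. By the data processing inequality, \eqref{prob} and $\delta\le1/10$,
\begin{equation}\label{kllow}
\mathrm{KL}\ge\tfrac13\log(1/\delta)-\log2\ge\tfrac1{40}\log(1/\delta).
\end{equation}
We use the likelihood ratio formula for point processes \cite[Chapter VI]{bremaud}. Suppose a type of jump has intensities $x$ and $y$ under the two laws, with bounded integrals and ratio bounded above and below. Its contribution to the relative entropy is then
\[
\mathbb E\int_0^\tau\Bigl(x\log\frac xy-x+y\Bigr)\le\mathbb E\int_0^\tau\frac{(x-y)^2}y.
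\]
In our coupling, infections and recoveries have the same intensities under both laws and contribute nothing. Now that $K_6$ is fixed, \eqref{scales}, \eqref{gap} and the definition of $\tau$ give
\begin{align}
\mathrm{KL}&\le CN\,\mathbb E\int_0^\tau\bigl[uU^2+\theta_B(q+U+V)^2\bigr]\nonumber\\
&\le CN\bigl[\varepsilon^2H^2+q^2\min\{b,\varepsilon\}+q_1^2\varepsilon^2\bigr]+CN^{-1/5}.\label{klup}
\end{align}
The three terms measure the evidence from the final molecular tests, from serology and from earlier experiments. Each is at most $C\mu^2/n_\delta$, as follows.
\begin{itemize}
\item The first equals $K_6\varepsilon^3/A$, which is at most $2K_6\mu^2/n_\delta$.
\item The second vanishes if $q=0$, so let $q>0$. If $b\le n_\delta^{-3/7}$, then $q^2b\le\mu^2b/(1+n_\delta b)\le\mu^2/n_\delta$. Otherwise $\rho\le n_\delta^{-2/7}$, and $q^2\varepsilon\le\mu^3\rho^{7/3}n_\delta^{-1/3}\le\mu^3/n_\delta$.
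\item The third occurs only in case (ii). There $\rho\le n_\delta^{-1/8}$, and $q^2\varepsilon^2\le\mu^4\rho^{8/3}n_\delta^{-2/3}\le\mu^4/n_\delta$.
\end{itemize}
Thus $\mathrm{KL}\le C\mu^2\log(1/\delta)+o(1)$, which contradicts \eqref{kllow} for small $\mu$. By \eqref{excess}, $\E>N\varepsilon/\eta$ with probability at least $1/2$. This proves part 2 of Theorems \ref{main} and \ref{random}. \qed

\subsection{Proof of Theorem \ref{symptoms}}\label{symproof}

Replace $\gamma$ by $\gamma+\kappa$ in $f$, in $\bar T$ and in the alarm rule. In the first inequality of \eqref{fit}, replace $u$ by $u+\kappa$ and $L(W)$ by $L(W)+\kappa|W|$. Use $\bar b=\min\{b,n^{-5/11}\}$. Lemmas \ref{fluid}--\ref{safe}, \eqref{cost} and \eqref{three} hold with the same proofs, with $L(W)+\kappa|W|$ in place of $L(W)$ in Lemma \ref{info} and in $\sigma$.

\emph{Upper bound.} Put $\rho=(1+n\bar b)^{-1/2}\ge n^{-3/11}/2$, $A=a_++\rho$ and $\varepsilon=A^{1/5}n^{-2/5}$. Since every scenario starts with $i_0\le m/2$, each alarm time satisfies $t\ge c$. Applying Lemma \ref{info} to intervals of length $n^{-1/3}$ shows that a witness has $|g|\le Cn^{-1/3}\le C\rho$ on $[0,t]$. Applying it to the serology data on $[0,t/2]$ then gives $|\tilde r-r|\le C\rho$ on $[t/2,t]$.

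Take $h=(nA^2)^{-1/5}=o(1)$ in \eqref{three}. Since $\sigma\le C(nh)^{-1/2}$, we get $d\le C\varepsilon$ at every alarm. By convexity, the same holds from the first alarm to the last. Before the first alarm $L\le\bar b\le C\varepsilon$. That alarm occurs before $T$, because $L(T)\ge J\ge c$. So \eqref{cost} gives $L(\infty)\le J+C\varepsilon$, and \eqref{excess} gives the bound.

\emph{Lower bound.} Follow Section \ref{lower}, using cases (i) and (iii), with
\[
\rho=\bigl(1+n_\delta\min\{b,n_\delta^{-5/11}\}\bigr)^{-1/2},\qquad\varepsilon=\mu\max\{a_-,\rho\}^{1/5}n_\delta^{-2/5}.
\]
The relations \eqref{scales} still hold. Symptomatic detections are jumps of $Y$, common to both epidemics, so \eqref{UV}--\eqref{kllow} are unchanged. In \eqref{klup}, $u$ becomes $u+\kappa$. The first term thus becomes $\varepsilon^2H\le C\varepsilon^{5/2}A^{-1/2}\le C\mu^2/n_\delta$. The serology term is bounded as before if $q=0$ or $b\le n_\delta^{-5/11}$. Otherwise $\rho\le n_\delta^{-3/11}$, and $q^2\varepsilon\le\mu^3\rho^{11/5}n_\delta^{-2/5}\le\mu^3/n_\delta$. The third term is absent. For small $\mu$ this again contradicts \eqref{kllow}. \qed

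\end{document}
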